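# Forgetting in SPFL: Tight Rates for Parallel Aggregation and Global-Local Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Federated Learning (SFL) passes one model around a ring of $M$ clients and is prone to catastrophic forgetting. SPFL launches a chain of updates from every client and averages the results. Its alignment module, GLAM, penalizes disagreement with the previous and global models. We determine how much forgetting each mechanism removes, for least-squares clients with a common minimizer. With $N$ evenly spaced chains, long local training and global alignment weight $\rho\in[0,1]$, the worst-case normalized loss after $R$ rounds is

$$\Theta\left(\min\left\{1,\ \frac{M^2}{N^{3/2}R},\ \frac{M}{N\sqrt{\rho R}}\right\}\right).$$

Parallel aggregation therefore gives a **superlinear speedup** of $N^{3/2}$, and no placement or weighting of $N$ starting clients does better. Forgetting vanishes uniformly in $M$ exactly when a constant fraction of the clients start chains *and* global alignment is used. We prove matching bounds for every number of local steps and every learning rate up to the inverse smoothness constant. We also show that running the chains in both directions gives the rate $\Theta(\min\{1,M/(NR)\})$.

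## 1 Introduction

Parallel Federated Learning (PFL) averages models that were each trained on one client [1]. In SFL, a single model visits all clients in turn [2], so later clients can undo what earlier clients taught it. Liang et al. [3] propose two remedies: (1) **Parallel aggregation** (SPFL), which runs all $M$ cyclic rotations of the client order and averages the resulting models; and (2) **Global-local alignment** (GLAM), which ties the local predictions to those of the incoming and global models.

However, the analysis in [3] does not show what either remedy does to forgetting. It does not include GLAM, and it needs a learning rate so small that a whole pass around the ring is comparable to one gradient step. Its bound differs from the SFL bound only in a gradient noise term. Averaging the rotations is also a deterministic operation, which may matter without any noise. This leads to our question: **how much forgetting is removed by averaging the rotations, and what is left for alignment to remove?**

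We answer it in the standard model of forgetting [4]: overparameterized linear regression with jointly realizable clients. Our contributions are as follows:

- We prove that $N$ evenly spaced chains reduce the worst-case forgetting by a factor $N^{3/2}$. With all rotations, $M^2/R$ becomes $\sqrt M/R$.
- We show that GLAM alone does not improve the order of the SFL rate. Together with SPFL, it gives the guarantee $O(1/\sqrt R)$, independent of $M$.
- We give matching lower bounds for every set of starting clients and all aggregation weights, even adaptive ones. This construction is the main technical contribution.
- We show that adding the reversed chains removes the remaining factor $\sqrt M$.

## 2 Related Work

### 2.1 Forgetting in Sequential Training

Evron et al. [4] interpret continual linear regression as a product of orthogonal projections, and prove a lower bound of order $M/R$ for a cyclic order. Reich and Zalas [5] obtain $1/R$ decay for fixed subspaces. Swartworth et al. [6] prove the uniform bound $O(M^2/R)$ using the numerical range. More recently, Yu and Diakonikolas [7] give matrix-dependent bounds for the cyclic Kaczmarz method. Schliserman and Koren [8] obtain $O(1/k)$ forgetting after $k$ randomly drawn regression tasks. These works all follow a single chain. Our case $N=1$ shows that the order in [6] is attained, but our subject is the interaction of several chains.

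### 2.2 Averaging Sequential Chains

SPFL is a string-averaging scheme in the sense of Censor, Elfving and Herman [9]. Badea and Seifert [10] show that convex combinations of products of projections have numerical range in a Stolz domain. However, this closure property gives no gain over a single chain. Our upper bound follows the numerical range method of [6, 10], and adds an estimate showing that evenly spaced starts narrow the domain by a factor $\sqrt N$.

Averaging an order with its reverse is a classical device of operator splitting [11]. Nguyen et al. [12] use it to cancel order effects at small learning rates. Our lower bound borrows the slowly rotating projections of [4] and the idea of a geometric phase [13].

## 3 Method and Main Results

We first fix the model and reduce SPFL with GLAM to a linear recursion. We then state the bounds, which are proved in Appendices A–D. The symbols $\gtrsim$, $\asymp$ and $\Theta$ hide only absolute constants.

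### 3.1 Preliminaries

The clients form a fixed ring indexed by $\mathbb Z_M$, with $M\ge2$. The dimension is finite but arbitrary.

**Assumption 1.** *There is a vector $w^*$ such that every client has loss $\mathcal L_m(w)=\frac12\|w-w^*\|_{H_m}^2$, where $\|x\|_H^2=x^\top Hx$ and $0\preceq H_m\preceq LI$.*

The second-moment matrices $H_m$ may differ arbitrarily across clients. The global loss $\mathcal L=\frac1M\sum_m\mathcal L_m$ has minimum zero. After complete passes it is the forgetting of [4], up to normalization. We write $\mathcal A=\|w^{(0)}-w^*\|$.

### 3.2 Sequential updates with aggregation and alignment

Fix a set $\mathcal I$ of $N$ starting clients. In round $r$, chain $s\in\mathcal I$ begins with the global model $w_g=w^{(r)}$ and visits $s,s+1,\dots,s+M-1$. A client $m$ that receives $w_p$ takes $K$ gradient steps of size $\eta$, starting from $w_p$, on

$$\mathcal L_m(w)+\frac\tau2\|w-w_p\|_{H_m}^2+\frac\rho2\|w-w_g\|_{H_m}^2. \tag{1}$$

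The penalties are mean squared differences of predictions on the local data, so (1) is the squared-loss form of GLAM [3, Eq. (11)]. We allow $\tau\ge0$ and $0\le\rho\le1$, which includes the values $\tau=0.3$, $\rho=1$ chosen in [3]. We put $\kappa=1+\tau+\rho$ and allow any $0<\eta\le1/(\kappa L)$.

The server averages the chain outputs with weights $\lambda_s\ge0$ that sum to one. The scheme is **balanced** if $\mathcal I=\{\lfloor jM/N\rfloor:0\le j<N\}$ and $\lambda_s=1/N$. SFL and SPFL are the balanced schemes with $N=1$ and $N=M$.

Define

$$Q_m=\frac{1+\rho}{\kappa}\big(I-(I-\eta\kappa H_m)^K\big),\qquad \theta=\frac{1+\rho}{\kappa}\big(1-(1-\eta\kappa L)^K\big)\in(0,1].$$

The function $t\mapsto1-(1-\eta\kappa t)^K$ is concave and increasing on $[0,L]$, so

$$(\theta/L)H_m\preceq Q_m\preceq\theta I. \tag{2}$$

**Proposition 1.** *Let $T_s=(I-Q_{s+M-1})\cdots(I-Q_s)$. The errors $x^{(r)}=w^{(r)}-w^*$ satisfy*

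$$x^{(r+1)}=Sx^{(r)},\qquad S=\frac{\rho I+\sum_{s\in\mathcal I}\lambda_sT_s}{1+\rho}. \tag{3}$$

*Proof.* Put $x=w_g-w^*$ and $p=w_p-w^*$. The gradient of (1) at $w^*+y$ is $\kappa H_m(y-(\tau p+\rho x)/\kappa)$. Hence $K$ steps change $p$ to

$$p-\kappa^{-1}\big(I-(I-\eta\kappa H_m)^K\big)\big((1+\rho)p-\rho x\big).$$

Client $m$ therefore multiplies $(1+\rho)p-\rho x$ by $I-Q_m$. This vector equals $x$ when the chain starts, so chain $s$ outputs the error $(\rho x+T_sx)/(1+\rho)$. ∎

### 3.3 Convergence analysis

Set

$$u=M\theta,\qquad \Gamma=1+u+\frac{u^2}{N},\qquad \Psi_R=\min\left\{1,\ \frac{\Gamma^{3/2}}{uR},\ \frac{\Gamma}{u\sqrt{\rho R}}\right\},$$

with the convention $1/0=\infty$. Without GLAM, $u\asymp M\min\{1,\eta KL\}$. The learning rate condition of [3] forces $u\le1/6$, whereas we cover all $0<u\le M$.

**Theorem 1 (Upper bound).** *Under Assumption 1, the balanced scheme satisfies, for every $R\ge1$,*

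$$\mathcal L(w^{(R)})\le432\,L\mathcal A^2\,\Psi_R.$$

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For all parameters above, every $R\ge1$ and every set of $N$ starting clients, some instance satisfying Assumption 1 with $\mathcal A=1$ has*

$$\mathcal L(w^{(R)})\ge c\,L\,\Psi_R.$$

*The same instance works for all aggregation weights, even if they are chosen adaptively in each round.*

We say that local training is *long* if $\theta\ge1/2$. This holds once $\eta\kappa LK\ge1$, both without GLAM and with the weights of [3]. Then $u\asymp M$ and $\Gamma\asymp M^2/N$, which gives the following.

**Corollary 1.** *With long local training, the worst-case value of $\mathcal L(w^{(R)})/(L\mathcal A^2)$ for the balanced scheme is*

$$\Theta\left(\min\left\{1,\ \frac{M^2}{N^{3/2}R},\ \frac{M}{N\sqrt{\rho R}}\right\}\right).$$

*For fixed $\rho$ and $N=N(M)$, it tends to zero uniformly in $M$ as $R\to\infty$ if and only if $\rho>0$ and $\inf_M N/M>0$.*

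Table 1: Worst-case normalized forgetting with long local training. All entries are capped at 1.

| Method | Rate |
|---|---|
| SFL, bounds of [4, 6] for exact projections | between $M/R$ and $M^2/R$ |
| SFL, with or without GLAM | $\Theta(M^2/R)$ |
| $N$ chains, $\rho=0$ | $\Theta(M^2/(N^{3/2}R))$ |
| SPFL, $\rho=0$ | $\Theta(\sqrt M/R)$ |
| SPFL with GLAM, $\rho=1$ | $\Theta(\min\{1/\sqrt R,\ \sqrt M/R\})$ |
| Two-way SPFL (Section 3.4) | $\Theta(1/R)$ |

The two alignment terms play different roles. Alignment with the previous model affects the rate only through $\theta$, as a smaller learning rate would. Alignment with the global model removes an initial plateau of about $\sqrt M$ rounds. It leaves the eventual rate $\sqrt M/R$ unchanged.

For $\rho=0$ and general $\theta$, the rate is $\min\{1,(u^{-1}+u^{1/2}+u^2N^{-3/2})/R\}$. Extra chains thus stop helping at $N\approx u$. Theorem 2 with $\mathcal I=\mathbb Z_M$ shows that no schedule of starting clients avoids the term $u^{1/2}$.

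### 3.4 Two-way aggregation

In the **two-way** scheme, each balanced start $s$ launches a second chain through $s-1,s-2,\dots,s-M$. The server averages all $2N$ outputs equally.

**Theorem 3.** *The worst-case loss of the last iterate of the two-way scheme is*

$$\Theta\big(L\mathcal A^2\min\{1,\ \Gamma/(uR)\}\big).$$

*The same holds for the running average $\frac1R\sum_{r=1}^Rw^{(r)}$ of the one-way balanced scheme.*

With long local training, this rate is $\min\{1,M/(NR)\}$. Running $M/2$ chains in each direction therefore achieves $\Theta(1/R)$ at the cost per round of SPFL.

## 4 Communication cost analysis

Take long local training and $\rho=0$, and let $\varepsilon$ be below a small absolute constant. Each round uses $MN$ client visits. By Corollary 1, guaranteeing loss $\varepsilon L\mathcal A^2$ takes $\Theta(M^3/(\sqrt N\varepsilon))$ visits, so adding chains lowers even the total cost. SFL needs order $M^3/\varepsilon$ visits, SPFL needs $M^{5/2}/\varepsilon$, and the two-way scheme needs $M^2/\varepsilon$.

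PFL remains cheaper in this worst case. Its round matrix $I-\frac1M\sum_mQ_m$ is symmetric, so (2) bounds its loss by $\frac{L\mathcal A^2}{2\theta}\max_{0\le t\le1}t(1-t)^{2R}$. It needs $O(M/\varepsilon)$ visits.

## 5 Conclusion

We determined the worst-case forgetting of SPFL with GLAM on realizable least squares, up to absolute constants. Averaging $N$ rotations gains a factor $N^{3/2}$, but leaves a factor $\sqrt M$ even when every rotation is used. Global alignment then makes the guarantee uniform in $M$, and reversed chains remove the factor at every horizon.

## References

[1] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] Y. Li and X. Lyu. Convergence analysis of sequential federated learning on heterogeneous data. NeurIPS, 2023.

[3] H. Liang, S. Cao, G. Li, Z. Ye, H. Fu and J. Zheng. SPFL: Sequential updates with parallel aggregation for enhanced federated learning under category and domain shifts.

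[4] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

[5] S. Reich and R. Zalas. Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843.

[6] W. Swartworth, D. Needell, R. Ward, M. Kong and H. Jeong. Nearly optimal bounds for cyclic forgetting. NeurIPS, 2023.

[7] R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034.

[8] M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

[9] Y. Censor, T. Elfving and G. T. Herman. Averaging strings of sequential iterations for convex feasibility problems. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 2001.

[10] C. Badea and D. Seifert. Ritt operators and convergence in the method of alternating projections. arXiv:1510.04560.

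[11] G. Strang. Accurate partial difference methods I: Linear Cauchy problems. Arch. Rational Mech. Anal., 1963.

[12] L. M. Nguyen, D. T. Phan and J. Kalagnanam. Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.

[13] M. V. Berry. Quantal phase factors accompanying adiabatic changes. Proc. R. Soc. Lond. A, 1984.

[14] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. SIAM J. Matrix Anal. Appl., 2017.

---

# Appendix

## A Technical Lemmas

Complex inner products are linear in the first argument, and all projections are orthogonal.

**Lemma 1 (from [14]).** *For every square matrix $S$ and polynomial $p$,*

$$\|p(S)\|\le(1+\sqrt2)\sup\{|p(\langle Sx,x\rangle)|:\ x\text{ complex},\ \|x\|=1\}.$$

The remaining lemmas serve the lower bounds. There we take $w^*=0$ and $H_m=L\Pi_m$ for projections $\Pi_m$, so $Q_m=\theta\Pi_m$. We may work over $\mathbb C$, since these maps are real projections for the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

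Let a run of consecutive clients apply the matrix $T$. We say that it **moves $y$ to $y'$ at cost $c$** if

$$\|Tx-y'\|^2\le\|x-y\|^2+c\quad\text{for all }x.$$

Costs add when runs are concatenated. We will also use

$$\sqrt{(\sqrt a+\Delta)^2+c}\le\sqrt{a+c}+\Delta\qquad(a,c,\Delta\ge0). \tag{4}$$

**Lemma 2 (Elementary moves).** *A client with projection $\Pi$ moves $y$ to $y$ at cost $\theta\|\Pi y\|^2$. It also moves $y$ to $(I-2\Pi)y$ at cost $4\|\Pi y\|^2/\theta$. Both moves can be reversed at the same cost.*

*Proof.* With $e=x-y$, the new difference is $(I-\Pi)e+(1-\theta)\Pi e+\gamma\Pi y$, where $\gamma=-\theta$ or $\gamma=2-\theta$ respectively. By orthogonality and convexity, its squared norm is at most

$$\|(I-\Pi)e\|^2+(1-\theta)\|\Pi e\|^2+\gamma^2\|\Pi y\|^2/\theta.$$

Both moves are involutions that preserve $\|\Pi y\|$. ∎

**Lemma 3 (Simulating a reflection).** *Let $P$ be a projection on $\mathcal H$ and let $n\ge2$. Identify $\mathcal H$ with $\mathcal H\otimes(1,0)\subset\mathcal H\otimes\mathbb C^2$. There are projections $\Pi_1,\dots,\Pi_n$ with $\sum_k\Pi_k=\frac n2P\otimes I$ such that, for all $y\in\mathcal H$:*

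1. *$\|\Pi_ky\|\le\|Py\|$ for every $k$;*
2. *elementary moves of these clients take $y$ to $(I-2P)y$ at cost $\pi^2\|Py\|^2/(\theta n)$.*

*Proof.* Let $\gamma_k=\pi(k-\frac12)/n$, $\nu_k=(-\sin\gamma_k,\cos\gamma_k)^\top$ and $\Pi_k=P\otimes\nu_k\nu_k^\top$. The formula for the sum follows from $\sum_ke^{2i\gamma_k}=0$, and item 1 is immediate. Put

$$y_k=(I-P)y\otimes(1,0)+Py\otimes\big(\cos\tfrac{\pi k}n,\ \sin\tfrac{\pi k}n\big).$$

Then $y_k=(I-2\Pi_k)y_{k-1}$ and $\|\Pi_ky_{k-1}\|=\sin\frac{\pi}{2n}\,\|Py\|$. Summing the costs from Lemma 2 gives item 2. ∎

**Lemma 4 (Swaps).** *Let $A,A'$ be linear isometries into $\mathcal H$ with the same domain, and suppose $A^*A'$ is self-adjoint. Let $P$ project onto the range of $A-A'$. Then $PA=(A-A')/2=-PA'$, so the reflection $I-2P$ exchanges $A\xi$ and $A'\xi$ for all $\xi$.*

*Proof.* We have $(A-A')^*(A+A')=A^*A'-A'^*A=0$. Hence $P(A+A')=0$, while $P(A-A')=A-A'$. ∎

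We call this reflection the *swap* of $A$ and $A'$.

## B Proof of Theorem 1

### B.1 Finding the recursion

For a complex vector $x$, let $y_{s,m}$ be the vector to which $I-Q_m$ is applied in computing $T_sx$. Define

$$D_s=\sum_m\|Q_m^{1/2}y_{s,m}\|^2,\qquad D=\frac1N\sum_{s\in\mathcal I}D_s,\qquad G=\sum_m\|Q_m^{1/2}x\|^2.$$

Since $(I-Q_m)^2\preceq I-Q_m$, telescoping gives $\|T_sx\|^2\le\|x\|^2-D_s$. By (3) and convexity,

$$\|Sx\|^2\le\|x\|^2-D/(1+\rho). \tag{5}$$

### B.2 Bounding the client drift

**Lemma 5.** *For the balanced scheme, $G\le24\,\Gamma D$.*

*Proof.* Let $\ell=\lceil M/N\rceil\le2M/N$ and take an integer $n$ with $\ell\le n\le M$. Call the first $n$ clients of a chain its window.

For $m$ in the window of $s$, the drift $x-y_{s,m}$ is a sum of fewer than $n$ terms $Q_iy_{s,i}$. By (2) and Cauchy–Schwarz, $\|x-y_{s,m}\|^2\le n\theta D_s$. Therefore

$$\|Q_m^{1/2}x\|^2\le2\|Q_m^{1/2}y_{s,m}\|^2+2n\theta^2D_s.$$

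The sum over the window is at most $2(1+n^2\theta^2)D_s$.

Any $\ell$ consecutive clients contain a start. Each client thus lies in at least $\lfloor n/\ell\rfloor\ge nN/(4M)$ windows. Summing over the chains gives

$$G\le8\,(M/n+Mn\theta^2)\,D.$$

Choose $n=\min\{M,\max\{\ell,\lceil1/\theta\rceil\}\}$. Then $M/n\le1+u$ and $Mn\theta^2\le2u^2/N+2u$. ∎

For real $x$, (2) gives $\mathcal L(w^*+x)\le LG/(2u)$. Together with (5) and Lemma 5, this yields

$$\mathcal L(w^*+x)\le\frac{24L\Gamma}{u}\big(\|x\|^2-\|Sx\|^2\big). \tag{6}$$

### B.3 Bounding the last iterate

Let $x$ be a complex unit vector and put $\zeta=\langle Sx,x\rangle$, so $|\zeta|\le\|Sx\|\le1$. We have

$$\langle x-T_sx,x\rangle=\sum_m\langle Q_m^{1/2}y_{s,m},Q_m^{1/2}x\rangle.$$

Cauchy–Schwarz, Lemma 5 and (5) give

$$|1-\zeta|\le\frac{\sqrt{DG}}{1+\rho}\le\sqrt{24\Gamma}\,(1-|\zeta|^2)\le2\sqrt{24\Gamma}\,(1-|\zeta|).$$

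Each $T_s$ is a contraction, so also $|1-(1+\rho)(1-\zeta)|\le1$. Expanding the square gives $\rho|1-\zeta|^2\le1-|\zeta|^2$.

Apply Lemma 1 to $\zeta^R(1-\zeta)$, using these two estimates and $t^R(1-t)\le1/(eR)$ on $[0,1]$. We obtain

$$\|S^R(I-S)\|\le9\min\{\sqrt\Gamma/R,\ 1/\sqrt{\rho R}\}.$$

Finally, $\|x^{(R)}\|^2-\|x^{(R+1)}\|^2\le2\mathcal A^2\|S^R(I-S)\|$. Substituting into (6), and noting that $\mathcal L(w^{(R)})\le L\mathcal A^2/2$, proves Theorem 1. ∎

## C Proof of Theorem 2

The hard instance rotates many coordinates at different frequencies while losing almost no norm. They come into phase at round $R$ along a direction $v$ that has high loss.

The obstacle is that each chain starts at a different place, where it would normally lose the part of the model that its first clients reject. We store that part in extra coordinates reserved for this starting place, and restore it when the chain ends.

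### C.1 The case $u<10^{12}$

In $\mathbb R^2$, let $v=x^{(0)}=(1,0)$ and $\sin^2\delta=\min\{1,1/(4uR)\}$. For each sign, give $\lfloor M/2\rfloor$ clients the projection onto $(\sin\delta,\pm\cos\delta)$. Give any remaining client $\Pi=0$.

By Lemma 2, every chain moves $v$ to $v$ at cost $u\sin^2\delta$, in any order. By convexity, $\|x^{(r)}-v\|^2\le ru\sin^2\delta\le1/4$ for $r\le R$. Since $\mathcal L(x)\ge\frac L3\sin^2\delta\,\langle x,v\rangle^2$, every $x$ within $1/2$ of $v$ satisfies

$$\mathcal L(x)\ge\frac L{48}\min\{1,1/(uR)\}. \tag{7}$$

For $u<10^{12}$, the quantity $\Gamma$ is bounded by an absolute constant, so (7) proves the theorem. From now on, $u\ge10^{12}$.

### C.2 Dividing the ring into blocks

**Lemma 6.** *There are an integer $n\ge2$, an even $B\ge16$, and $B$ disjoint blocks of $5n$ consecutive clients such that $h=\theta n$ satisfies*

$$nB\ge M/11,\qquad h\ge1,\qquad h\sqrt B\ge10^5,\qquad h\gtrsim\Gamma/u,\qquad h\sqrt B\gtrsim\sqrt\Gamma.$$

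*Moreover, either* (I) *every start that lies in a block is its first client, or* (II) *$h\le3$.*

*Proof.* Suppose $u\ge170N$, and take $n=\lfloor M/(85N)\rfloor\ge\max\{2,M/(170N)\}$. Cut the ring just before each start. The $N$ resulting arcs hold at least $M/(5n)-N\ge16N$ disjoint blocks. Take $B=16N$ of them, so (I) holds. We have

$$h\ge\frac u{170N},\qquad h\sqrt B\ge\frac{4u}{170\sqrt N}\ge0.3\sqrt u,\qquad\Gamma\le\frac{3u^2}N.$$

Suppose instead $u<170N$. Take $n=\lceil2/\theta\rceil$, so $2\le h\le3$, and $B=2\lfloor M/(10n)\rfloor\ge M/(10n)\ge u/30$. Then $h\sqrt B\ge0.3\sqrt u$ and $\Gamma\le172u$. ∎

Set $q=B$ in the first case and $q=B-1$ in the second. Every chain passes through $q$ consecutive complete blocks. Clients outside the blocks get $\Pi_m=0$.

### C.3 Constructing the clients

Let $W$ be a complex space with orthonormal basis $(e_j)$ and let $v\in W$ be a unit vector. Take $0<\delta\le1$ and phases $0\le\phi_j\le\phi\le1$. Put

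$$U=\operatorname{diag}(e^{i\phi_j}),\qquad\psi_j=\phi_j/q,\qquad V=\operatorname{diag}(e^{i\psi_j}),\qquad\epsilon^2=2\phi/\sqrt B.$$

**Lemma 7.** *There are client projections on a space containing $W$, and a diagonal contraction $C$ on $W$, with the following properties. For unit $z\in W$, define*

$$\beta(z)=|\langle z,v\rangle|+\max_{0\le k\le q}|\langle C^2V^kz,v\rangle|,\qquad\chi(z)=\epsilon^2+\delta^2\beta(z)^2,$$

$$\Delta(z)=\delta\phi\,|\langle z,v\rangle|+\delta\,|\langle Uz-z,v\rangle|.$$

*Then for every $s\in\mathcal I$ and every $x$,*

$$\|T_sx-Uz\|\le\Big(\|x-z\|^2+\frac{210\chi(z)+90\chi(Uz)}h\Big)^{1/2}+\Delta(z), \tag{8}$$

$$\mathcal L(x)\ge\frac L{44}\sin^2\delta\;|\langle x,v\rangle|^2. \tag{9}$$

*Proof.* **Step 1: Angles.** Let $\omega=2\pi\lfloor\sqrt B\rfloor/B$. Then $\pi/\sqrt B\le\omega\le2\pi/\sqrt B\le\pi/2$ and $\psi_j\le2\phi/B\le\omega/2$. Define $\alpha_j\in[0,\pi/4]$ by

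$$\tan^2\alpha_j=\frac{\sin\psi_j}{\sin(\omega-\psi_j)}, \tag{10}$$

and let $C=\operatorname{diag}(\cos\alpha_j)$. The denominator in (10) is at least $\omega/\pi\ge1/\sqrt B$. Hence $\alpha_j\le\tan\alpha_j\le\epsilon$.

**Step 2: Spaces and frames.** Let $\mathcal N$ have orthonormal basis consisting of new vectors $(e_j')$ and $g$. Put

$$\mathcal H=W\oplus\mathcal N\oplus\bigoplus_{t\in\mathbb Z_B}\iota_t\mathcal N,$$

where $\iota_t$ is an isometry onto a separate copy of $\mathcal N$, called *register $t$*. Define the following unitaries on $W\oplus\mathcal N$. Each is the identity on the orthogonal complement of the vectors listed.

- $\Phi_1e_j=e_j\cos\alpha_j+e_j'\sin\alpha_j$ and $\Phi_1e_j'=e_j'\cos\alpha_j-e_j\sin\alpha_j$.
- $\Phi_2v=v\cos\delta+g\sin\delta$ and $\Phi_2g=g\cos\delta-v\sin\delta$.
- $\Omega e_j'=e^{-i\omega}e_j'$.
- $\Sigma_tg=g$ for $0\le t<B/2$, and $\Sigma_tg=-g$ for $B/2\le t<B$.

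Extend $U$ by $Ue_j'=e^{i\phi_j}e_j'$ and $Ug=g$. Then $U$ commutes with $\Phi_1$, and $\Omega$ commutes with $\Phi_2$. Since $\Omega^B=I$, the frame $F_t=\Sigma_t\Omega^t\Phi_2\Phi_1$ is well defined for $t\in\mathbb Z_B$.

**Step 3: The five reflections.** Number the blocks in ring order. Using Lemma 3, block $t$ simulates these reflections of $\mathcal H$ in order, with $n$ clients each.

1. *Store:* the swap of $F_t|_{\mathcal N}$ and $\iota_t$.
2. *Probe:* the reflection whose projection $P$ is onto $\mathbb CF_tg$.
3. *Turn:* the swap of $A=F_t|_W$ and $A'=\Sigma_t\Omega^{t+1}\Phi_2\Phi_1V$.
4. *Flip:* $\Sigma_{t+1}\Sigma_t$. Here $P$ projects onto $\mathbb Cg$ in two blocks and is zero in the others.
5. *Restore:* the swap of $\iota_{t+1-q}$ and $F_{t+1}U|_{\mathcal N}$.

Lemma 4 applies to Store and Restore because their two isometries have orthogonal ranges. For Turn, $A^*A'$ is diagonal with entries

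$$e^{i\psi_j}(\cos^2\alpha_j+e^{-i\omega}\sin^2\alpha_j).$$

These are real by (10), and positive. Each therefore equals its modulus, which is at least $1-(1-\cos\omega)\sin^2\alpha_j$. So Lemma 4 applies, and $(A-A')^*(A-A')=2I-2A^*A'$ gives $\|A-A'\|\le\omega\epsilon$.

**Step 4: Decomposing the input.** Let $z\in W$ be a unit vector. Then

$$\Phi_2^*z=z+\langle z,v\rangle\xi,\qquad\xi=(\cos\delta-1)v-g\sin\delta,\qquad\|\xi\|\le\delta.$$

Both $\Sigma_t$ and $\Omega$ fix $W$ pointwise. Hence $F_t^*z=\Phi_1^*\Phi_2^*z=a+b$, with $a\in W$ and $b\in\mathcal N$ independent of $t$. They satisfy

$$a=C\big(z-(1-\cos\delta)\langle z,v\rangle v\big),\qquad\|b\|\le\|\Phi_1^*\Phi_2^*z-z\|\le\epsilon+\delta|\langle z,v\rangle|. \tag{11}$$

**Step 5: Passing through $q$ blocks.** Apply the reflections of blocks $t,\dots,t+q-1$ to $z$. The first Store produces $F_ta+\iota_tb$. In the $k$-th block, Turn and Flip replace $F_{t+k-1}V^{k-1}a$ by $F_{t+k}V^ka$.

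Register $t$ is used again only by the last Restore. All other Stores and Restores, and all Probes, have $Py=0$ at the current vector $y$. Since $V^q=U$ on $W$, the final vector is

$$z'=F_{t+q}U(a+b)=\Sigma_{t+q}\Omega^{t+q}\Phi_2U\Phi_2^*z.$$

We now add up $\|Py\|^2$ along this path.

- The first Store and the last Restore contribute $\|b\|^2/2$ each.
- The Turns contribute at most $q\omega^2\epsilon^2/4\le\pi^2\epsilon^2$.
- There are at most two nontrivial Flips. One in the $k$-th block has $\|Py\|=\sin\delta\,|\langle CV^ka,v\rangle|\le\delta\beta(z)$, by (11).

The total is at most $12\chi(z)$. By Lemma 3, these blocks move $z$ to $z'$ at cost $120\chi(z)/h$.

Since $\Sigma_{t+q}\Omega^{t+q}$ fixes $Uz$, and $\|U\xi-\xi\|\le\delta\phi$, we also have

$$\|z'-Uz\|=\|U\Phi_2^*z-\Phi_2^*Uz\|=\|\langle z,v\rangle U\xi-\langle Uz,v\rangle\xi\|\le\Delta(z). \tag{12}$$

When $q=B$, this proves (8).

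**Step 6: The remaining block.** When $q=B-1$, we have $h\le3$, and the chain also meets $5n$ further block clients before or after its $q$ blocks. We claim that each of the five reflections, in any block, satisfies $\|Pz\|^2\le2\chi(z)$ for every unit $z\in W$.

For Flip, $Pz=0$. For Store, Probe and Restore, $\|Pz\|\le\|b\|$, and (11) applies. For Turn, the range of $P$ is the image under $\Sigma_t\Omega^t\Phi_2$ of the span of the orthogonal vectors

$$(1-e^{i\psi_j})\cos\alpha_j\,e_j+(1-e^{i(\psi_j-\omega)})\sin\alpha_j\,e_j'.$$

Such a vector vanishes if $\psi_j=0$. Otherwise, by (10), the moduli of its first and second coefficients have ratio

$$\tan\alpha_j\,\frac{\cos((\omega-\psi_j)/2)}{\cos(\psi_j/2)}\le\epsilon.$$

The unit vector $\Phi_2^*z$ is orthogonal to every $e_j'$, so $\|Pz\|\le\epsilon$. This proves the claim.

By Lemma 2 and item 1 of Lemma 3, the initial extra clients move $z$ to $z$ at cost $10h\chi(z)\le90\chi(z)/h$. Likewise, the final ones move $Uz$ to $Uz$ at cost $90\chi(Uz)/h$. Combining these moves with Step 5, (12) and (4) gives (8).

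**Step 7: The loss.** Keep only the Probe clients and use the sum in Lemma 3:

$$\mathcal L(x)\ge\frac{Ln}{4M}\sum_{t\in\mathbb Z_B}|\langle x,F_tg\rangle|^2.$$

The vectors $F_tg=\pm g\cos\delta-v\sin\delta$ have average $-v\sin\delta$. Jensen's inequality and $nB\ge M/11$ give (9). ∎

### C.4 Choosing the frequencies

Set

$$R_0=100R,\qquad J=\big\lfloor\min\{R,\ \sqrt{R/\rho},\ 10^{-5}h\sqrt B\}\big\rfloor\ge1,\qquad\delta^2=10^{-7}\min\{1,hJ/R\}.$$

Index the basis of $W$ by $j=2,\dots,2J$. Let $p_j\le1/J$ be the probability that two independent uniform elements of $\{1,\dots,J\}$ sum to $j$. With $\vartheta_j=2\pi j/R_0$, define for real $r$

$$z_r=\sum_j\sqrt{p_j}\,e^{i\vartheta_j(r-R)}e_j.$$

Apply Lemma 7 with $v=z_R$, $\phi_j=(1+\rho)\vartheta_j$ and $\phi=8\pi J/R_0\le1$. Start from $x^{(0)}=z_0$.

Taylor's formula gives

$$\left|\frac{\rho+e^{i(1+\rho)\vartheta}}{1+\rho}-e^{i\vartheta}\right|=\left|\frac{\rho e^{-i\vartheta}+e^{i\rho\vartheta}}{1+\rho}-1\right|\le\frac{\rho\vartheta^2}2.$$

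So $(\rho z_r+Uz_r)/(1+\rho)$ lies within $\frac\rho2(4\pi J/R_0)^2\le0.008/R$ of $z_{r+1}$.

Put $E_r=\|x^{(r)}-z_r\|$ and $c_r=(210\chi(z_r)+90\chi(Uz_r))/h$. Whatever weights are used in round $r$, (3) and (8) give

$$E_{r+1}\le\sqrt{E_r^2+c_r}+\Delta(z_r)+0.008/R.$$

Since $E_0=0$, induction with (4) yields

$$E_R\le\Big(\sum_{r<R}c_r\Big)^{1/2}+\sum_{r<R}\Delta(z_r)+0.008. \tag{13}$$

**The first sum.** Let $\|\cdot\|_2$ be the $\ell^2$ norm over $r=0,\dots,R_0-1$. The indices $j$ are distinct modulo $R_0$. For any diagonal $\Lambda$, Parseval's identity gives

$$\|\langle\Lambda z_r,v\rangle\|_2^2=R_0\sum_j|\Lambda_j|^2p_j^2\le\|\Lambda\|^2R_0/J.$$

By telescoping,

$$\beta(z)\le|\langle z,v\rangle|+|\langle C^2z,v\rangle|+\sum_{k=0}^{q-1}|\langle C^2V^k(V-I)z,v\rangle|.$$

The norms of the diagonal matrices on the right sum to at most $2+\phi\le3$. Hence $\|\beta(z_r)\|_2^2$ and $\|\beta(Uz_r)\|_2^2$ are both at most $9R_0/J$. Using $R\epsilon^2\le J/\sqrt B$, we get

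$$\sum_{r<R}c_r\le\frac{300}h\left(\frac J{\sqrt B}+\frac{900\,\delta^2R}J\right)\le0.003+0.027.$$

**The second sum.** Let $d(r)=\frac1J\sum_{j=1}^Je^{2\pi ij(r-R)/R_0}$ and $d_+(r)=d(r+1+\rho)$. Then $\langle z_r,v\rangle=d(r)^2$ and $\langle Uz_r,v\rangle=d_+(r)^2$. By Parseval's identity,

$$\|d\|_2=\|d_+\|_2=\sqrt{R_0/J},\qquad\|d_+-d\|_2\le\frac{4\pi J}{R_0}\sqrt{R_0/J}.$$

Cauchy–Schwarz now gives

$$\sum_{r<R}\Delta(z_r)\le\delta\phi\|d\|_2^2+\delta\|d_+-d\|_2\|d_++d\|_2\le16\pi\delta\le0.016.$$

By (13), $\|x^{(R)}-v\|\le1/2$, so $|\langle x^{(R)},v\rangle|\ge1/2$. Finally, (9) and Lemma 6 give

$$\mathcal L(x^{(R)})\gtrsim L\delta^2\gtrsim L\min\left\{1,\ \frac{h^2\sqrt B}R,\ \frac h{\sqrt{\rho R}}\right\}\gtrsim L\,\Psi_R.$$

This proves Theorem 2. ∎

## D Proof of Theorem 3

**Upper bounds.** The reversed chain has matrix $T_s^\top$, so the two-way round matrix is the symmetric contraction $\widehat S=(S+S^\top)/2$. The reversed starts have the same gaps as the original ones, so (6) holds for $S^\top$. Averaging the two inequalities and using convexity shows that (6) holds for $\widehat S$. Diagonalizing $\widehat S$ gives

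$$\mathcal L(w^{(R)})\le\frac{24L\Gamma\mathcal A^2}u\max_{|t|\le1}t^{2R}(1-t^2)\le\frac{9L\Gamma\mathcal A^2}{uR}.$$

For the running average, sum (6) over $r=1,\dots,R$ and use the convexity of $\mathcal L$. This gives $24L\Gamma\mathcal A^2/(uR)$. Both losses are also at most $L\mathcal A^2/2$.

**Lower bounds.** For $u<10^{12}$, the instance of Section C.1 keeps all iterates of either scheme within $1/2$ of $v$, so (7) applies to both outputs.

Otherwise, use Lemma 7 with $W=\mathbb C$, $v=x^{(0)}=1$, $\phi=0$ and $\delta^2=\min\{1,h/R\}/4800$. Then $\chi(v)=4\delta^2$, and $z'=z$ in Step 5. Every forward chain thus takes $v$ to $v$ by elementary moves, at total cost $1200\delta^2/h$. By Lemma 2, so does every reversed chain.

By convexity, all iterates up to round $R$ stay within $1/2$ of $v$, and so does their average. By (9) and Lemma 6, both outputs have loss

$$\gtrsim L\min\{1,h/R\}\gtrsim L\min\{1,\Gamma/(uR)\}.\qquad∎$$

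## E Limitation

The results concern quadratic losses with a common minimizer, exact gradients, a fixed ring and the squared-loss form of GLAM. They make no claim about the accuracy of deep networks, and we report no experiments. The hard instances depend on $R$, and their dimension grows with $M$. The constant in Theorem 2 is very small and was not optimized, so that theorem identifies exponents and does not predict losses for small rings. Whether the last-iterate exponent $3/2$ persists for general smooth convex clients remains open.
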